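# Which sampling codes are linear probabilistic population codes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical responses have been interpreted as samples from a posterior distribution, and as a linear probabilistic population code (PPC), in which the log likelihood of a stimulus is linear in the summed activity. Shivkumar et al. (2018) argued that one population can be both, and asked how this depends on the brain's generative model. We determine when the two descriptions agree, for arbitrary generative models. We assume that samples are independent given the sensory input, that the input is noisy, and that responses have an exponential moment and nonsingular covariance. Under these assumptions, a sampling code is a linear PPC in every counting window if and only if a sufficient linear projection of the response is a sum of Gaussian and Poisson terms, whose parameters follow explicit normal and gamma-type laws across trials. Two stimuli are enough to force this structure. In particular, no informative code with binary latents qualifies. We also characterize the contrast-invariant codes in this class, and show that additive Gaussian pixel noise of fixed variance rules out informative codes that are invariant over an interval of contrasts. Finally, we show that standard sparse coding and Gaussian scale mixture models with pixel noise fail to be linear PPCs even with infinitely many samples. This corrects the limit formula of Shivkumar et al.

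## 1 Introduction

A population of neurons that supports probabilistic inference must carry uncertainty in a form that other neurons can use. Two proposals have dominated the discussion (Fiser et al. 2010; Haefner et al. 2024).

In a linear PPC, the log likelihood of a stimulus is a weighted sum of spike counts. Evidence can then be combined by adding activity. If the readout does not depend on nuisance variables such as contrast, a downstream area need not estimate them (Ma et al. 2006). In a sampling code, each momentary response is a draw from the posterior over the latent variables of an internal model (Hoyer & Hyvärinen 2003; Orbán et al. 2016).

Shivkumar et al. (2018) observed that the proposals concern different variables, so a population that samples the brain's latents might also be a linear PPC for the experimenter's stimulus. They argued that this happens in a linear Gaussian image model with any prior, in the limit of many samples. The example has become a standard argument that the two theories are compatible (Lange et al. 2020; Haefner et al. 2024; Lippl et al. 2024). They left open what happens for the Gaussian scale mixture, whether other sensory noise gives contrast invariance, and how the generative model determines the PPC in general.

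We proceed in four steps. First, we set up a model in which the prior, the likelihood, the neural embedding and the form of the sensory noise are all free. Second, under three regularity assumptions, we classify the codes that are linear PPCs in every counting window. Third, we determine which of them are invariant to a nuisance variable. Fourth, we treat sparse coding and the Gaussian scale mixture in the limit of infinitely many samples.

## 2 A general sampling model

The stimulus $s$ ranges over any set $\mathcal S$, in which we fix a reference element $s_0$. On each trial an input $I$ is drawn from a law $Q_s$. Given $I$, the responses $r^{(1)},r^{(2)},\ldots\in\mathbb R^N$ are independent, with a common law $P=P_I$. We write
$$R_t=r^{(1)}+\dots+r^{(t)},\qquad m=\int r\,P(dr).$$
Thus $R_t$ is the count in a window of length $t$, and $m$ is the limiting firing rate.

This covers posterior sampling in any generative model, with $r$ any function of the sampled latents. It also covers approximate posteriors and noisy outputs. The model of Shivkumar et al. is the case
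$$Q_s=\mathcal N(T(s),\sigma_e^2\,\mathrm{Id}),\qquad p_{\rm brain}(I\mid x)=\mathcal N(I;Ax,\sigma_x^2\,\mathrm{Id}),\qquad r=x. \tag{1}$$
We call this $Q_s$, with $\sigma_e>0$, *Gaussian pixel noise*.

Write $\mathbb P_s$ and $E_s$ for probability and expectation under stimulus $s$. Expectations $E$ and norms $\|\cdot\|_p$ refer to $s_0$ unless stated otherwise. Our assumptions are as follows.

- **(A1) The input is noisy.** The $Q_s$ are mutually absolutely continuous. For each pair $s,s'$ there is $\delta>0$ with $\int(dQ_s/dQ_{s'})^{1+\delta}\,dQ_{s'}<\infty$.
- **(A2) Responses have light tails.** For each $s$ there is $\delta>0$ with $E_se^{\delta|r|}<\infty$.
- **(A3) Responses vary within a trial.** The covariance of $P$ is almost surely nonsingular.

Gaussian pixel noise satisfies (A1). Posterior sampling with a strictly positive likelihood satisfies (A3) once affinely redundant coordinates of $r$ are removed.

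Let $\ell_t(s)$ be the log likelihood ratio of $s$ against $s_0$, given the first $t$ responses. The code is *informative* if some $\ell_t(s)$ is not almost surely zero. It is a *linear PPC in window $t$* if there are kernels $h_t(s)$ and offsets $a_t(s)$ with
$$\ell_t(s)=h_t(s)\cdot R_t+a_t(s)\qquad\text{for all }s. \tag{2}$$
The kernels may depend on the window in any way. We measure departures from (2) by
$$\mathrm{err}_t(s)=\min_{h,a}\|\ell_t(s)-h\cdot R_t-a\|_2 .$$

Let $\ell_\infty(s)$ be the log likelihood ratio given all responses, or equivalently given $P$. Then $e^{\ell_t}$ is a martingale with limit $e^{\ell_\infty}$. By (A1) and Jensen's inequality, for some $\delta>0$,
$$\sup_{t\le\infty}E\big[e^{(1+\delta)\ell_t}+e^{-\delta\ell_t}\big]<\infty. \tag{3}$$
Hence $\ell_t\to\ell_\infty$ in every $L^p$, $p<\infty$.

## 3 Samples that form a linear PPC in every window have a Gaussian–Poisson structure

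We first describe the codes that occur.

**Definition.** A code is *conjugate* if there is a subspace $W\subseteq\mathbb R^N$, with orthogonal projection $\Pi$, that has the following three properties.

*Sufficiency.* For every $t$, the projections $\Pi r^{(1)},\dots,\Pi r^{(t)}$ are a sufficient statistic of the first $t$ responses for $s$.

*Variability within a trial.* There is a direct sum $W=\bigoplus_bG_b\oplus Z$, where $b$ ranges over a finite set of positive numbers and $Z$ is spanned by finitely many vectors $z_j$. Given $I$,
$$\Pi r\ \overset{d}{=}\ \nu+\sum_bX_b+\sum_jN_jz_j. \tag{4}$$
Here $\nu\in Z$ is constant, $X_b\sim\mathcal N(\mu_b,V_b)$ lies in $G_b$, $N_j\sim\mathrm{Poisson}(\lambda_j)$, and all terms are independent. The parameters $\mu_b,V_b,\lambda_j$ depend on $I$.

*Variability across trials.* There is a *state* $\omega=\omega(I)$ that determines the $V_b$ and whose law does not depend on $s$. Given $\omega$ and $s$, the $\mu_b$ and the vector $\lambda$ are independent, with the following laws.

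- **(G)** $\mu_b\sim\mathcal N\big((\alpha_b+V_b\eta(s))/b,\ V_b/b\big)$. Here $\alpha_b=\alpha_b(\omega)\in G_b$, the vectors $\eta(s)\in W$ are nonrandom, and $\eta(s_0)=0$. The numbers $e_b(s)=\eta(s)\cdot\big(\alpha_b+\tfrac12V_b\eta(s)\big)$ do not depend on $\omega$.
- **(P)** $\lambda_j=\Gamma_j/\beta_j(s)$. The $\beta_j$ are distinct nonconstant positive functions, and $\sum_jc_jz_j=0$ exactly when the signed measure $\sum_jc_j\delta_{\beta_j(s)}$ does not depend on $s$. The gains are $\Gamma_j=\gamma_j(\omega)e^{\theta\cdot z_j}$ with $\gamma_j\ge0$. The vector $\theta\in Z$ has density proportional to $\exp(\theta\cdot\alpha_Z-\sum_j\Gamma_j)$, for a constant $\alpha_Z\in Z$.

We call the pairs $(z_j,\beta_j)$ *channels*. If the $z_j$ are linearly independent and $\alpha_Z=\sum_j\rho_jz_j$, then (P) says that the $\Gamma_j$ are independent gamma variables with shapes $\rho_j$. Each channel is then a Poisson neuron with tuning curve $\rho_j/\beta_j(s)$ and a gamma-distributed gain.

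**Theorem 1.** *Under (A1)–(A3), the following are equivalent.*

1. *The code is a linear PPC in every window.*
2. *For each $s$, $\mathrm{err}_t(s)$ decays faster than every power of $1/t$ along some sequence $t\to\infty$.*
3. *The code is conjugate.*

*In that case the kernel $h_t(s)\in W$ and the offset are given by*
$$h_t(s)\cdot w=\frac{\eta(s)\cdot w}{t+b}\quad(w\in G_b),\qquad h_t(s)\cdot z_j=\log\frac{t+\beta_j(s_0)}{t+\beta_j(s)}, \tag{5}$$
$$a_t(s)=-t\,h_t(s)\cdot\nu+\big(h_t(s)-h_0(s)\big)\cdot\alpha_Z-\sum_b\frac{t\,e_b(s)}{b(t+b)}, \tag{6}$$
*and $W$ can be taken to be the span of the kernels.*

For every other code satisfying (A1)–(A3), there are therefore $s$ and $K$ with $\mathrm{err}_t(s)\ge t^{-K}$ for all large $t$.

The noise assumption cannot be dropped. If $\sigma_e=0$ in (1), every prior gives a linear PPC, with kernel $A^\top(T(s)-T(s_0))/\sigma_x^2$. Nor does one window suffice, since a single binary neuron always satisfies (2) at $t=1$.

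Clearly 1 implies 2. We check that 3 implies 1, and then derive 3 from 2.

### Conjugate codes are linear PPCs

The condition on linear relations in (P) makes (5) consistent for all $t\ge0$. Condition on $\omega$, and suppose that all terms of (4) are observed for $t$ samples.

In block $b$, the sum $S_b$ of the samples is sufficient. Its average $S_b/t$ is Gaussian with mean $(\alpha_b+V_b\eta(s))/b$ and covariance $(1/b+1/t)V_b$. The log likelihood ratio is
$$\frac{\eta(s)\cdot S_b}{t+b}-\frac{t\,e_b(s)}{b(t+b)}.$$

For Poisson counts with totals $n_j$, the likelihood is proportional to
$$\int_Z\prod_j\Big(\frac{\gamma_je^{\theta\cdot z_j}}{\beta_j(s)}\Big)^{n_j}\exp\Big(\theta\cdot\alpha_Z-\sum_j\Big(1+\frac t{\beta_j(s)}\Big)\gamma_je^{\theta\cdot z_j}\Big)\,d\theta .$$
Translate $\theta$ by the orthogonal projection of $h_t(s)-h_0(s)$ onto $Z$. The result is the integral for $s_0$, multiplied by $\exp\big(\sum_jn_j\,h_t\cdot z_j+(h_t-h_0)\cdot\alpha_Z\big)$.

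The total log likelihood ratio is therefore $h_t(s)\cdot R_t+a_t(s)$. It depends only on $\Pi R_t$, so it is also the log likelihood ratio of the projected responses. By sufficiency it equals $\ell_t(s)$.

### Expanding the kernels in the inverse window length

For the rest of the proof we assume statement 2.

Let $\psi(\theta)=\log\int e^{\theta\cdot r}P(dr)$, regarded for now as a formal power series. For a polynomial $p(z)$ on $\mathbb R^N$, put $\kappa(p)=p(\partial)\psi(0)$. This is a linear combination of cumulants of $P$.

Let $\mathcal A$ be the algebra of polynomials in the cumulants, treated as free indeterminates. Evaluated at $P$, its elements are the variables $E[f\mid P]$, where $f$ is a polynomial in finitely many responses. They are integrable by (A2). For $g\in\mathbb R^N$, let $D_g$ be the derivation of $\mathcal A$ with
$$D_g\kappa(p)=\kappa\big((g\cdot z)p\big).$$
These derivations commute. Formally, $e^{D_g}$ replaces $P$ by its tilt $e^{g\cdot r-\psi(g)}P$.

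**Lemma 2.** *Fix $s$. Then $\ell_\infty=\eta\cdot m+a$ for some nonrandom $\eta$ and $a$. Moreover, there are nonrandom formal series $\hat h_\epsilon=\sum_{k\ge1}\epsilon^kh^{(k)}$ and $c_\epsilon=O(\epsilon)$, with $h^{(1)}=\eta$, such that*
$$E\big[e^{X}e^{-D_{\hat h_\epsilon}}F\big]=EF\quad\text{for all }F\in\mathcal A,\qquad X=c_\epsilon+\eta\cdot m+\psi(-\hat h_\epsilon)/\epsilon. \tag{7}$$

*Proof.* The statement is unaffected by affine changes of coordinates. We may therefore assume that $Er=0$, that $E\,\mathrm{Cov}(r\mid P)=\mathrm{Id}$, and that $\Sigma=\mathrm{Cov}(m)$ is diagonal. Let $t$ run through the sequence in statement 2, and let $\tilde\ell_t=v_t\cdot R_t/t+\tilde a_t$ be the least-squares fit to $\ell_t$.

*The limit.* We have $\tilde\ell_t\to\ell_\infty$ in $L^2$. Conditioning on $P$ gives $v_t\cdot m+\tilde a_t\to\ell_\infty$. Finite-dimensional subspaces are closed, so $\ell_\infty=\eta\cdot m+a$. If $\Sigma_{ii}=0$, then $m_i=0$, and we choose $\eta_i=0$.

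*A rate.* Put $\bar\ell_t=\eta\cdot R_t/t+a$. The Marcinkiewicz–Zygmund inequality, applied given $P$, shows that $\bar\ell_t-\ell_\infty$ is $O(t^{-1/2})$ in every $L^p$, under both $s$ and $s_0$.

Let $\varsigma$ be the logistic function. Under $(\mathbb P_s+\mathbb P_{s_0})/2$, the variable $\varsigma(\ell_t)$ is the conditional expectation of $\varsigma(\ell_\infty)$ given the first $t$ responses. Hence $\varsigma(\ell_t)-\varsigma(\bar\ell_t)$ is $O(t^{-1/2})$ in $L^2$. Since $\ell_t$ and $\bar\ell_t$ are tight, $\sqrt t(\ell_t-\bar\ell_t)$ is tight, and so is $\sqrt t(\tilde\ell_t-\bar\ell_t)$.

The coordinates of $R_t$ are uncorrelated, and their standardized moments are bounded in $t$. Affine functions $f$ of $R_t$ therefore satisfy $\|f\|_p\le C_p\|f\|_2$, uniformly in $t$. By the Paley–Zygmund inequality, a tight sequence of such functions is bounded in every $L^p$. It follows that
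$$\Delta_t:=\ell_\infty-\tilde\ell_t=O(t^{-1/2})\quad\text{in every }L^p.$$
With $\tilde c_t=a-\tilde a_t$, we have
$$E\Delta_t^2=\tilde c_t^{\,2}+(v_t-\eta)^\top\Sigma(v_t-\eta)+|v_t|^2/t.$$
So $v_t$ is bounded, while $\tilde c_t$ and $\Sigma(v_t-\eta)$ are $O(t^{-1/2})$.

*Moment equations.* Let $f$ be a polynomial in finitely many responses, and let $F=E[f\mid P]$. For large $t$, the martingale property gives $E[fe^{\ell_\infty-\ell_t}]=Ef$.

By (3), $E_se^{\delta\ell_\infty}$ and $E_se^{-(1+\delta)\ell_t}$ are bounded. Hölder's inequality then bounds
$$Ee^{q(\ell_\infty-\ell_t)}=E_se^{(q-1)\ell_\infty-q\ell_t}$$
uniformly in $t$, for some $q>1$. The event that $|\Delta_t|>1$ or $|\ell_t-\tilde\ell_t|>1$ has probability smaller than every power of $1/t$. Using Hölder's inequality on this event and Taylor's formula off it, we obtain
$$\sum_{j<n}E[f\Delta_t^j]/j!=Ef+O(t^{-n/2})\qquad\text{for every }n. \tag{8}$$

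Put $\epsilon=1/t$. As power series in $u$,
$$E[fe^{u\Delta_t}\mid P]=\exp\big(u\tilde c_t+u\,\eta\cdot m+\psi(-u\epsilon v_t)/\epsilon\big)\,e^{-u\epsilon D_{v_t}}F.$$
The term of the exponent that is linear in $u$ is $u[\tilde c_t+(\eta-v_t)\cdot m]$. Its term of degree $j\ge2$ carries a factor $\epsilon^{j-1}$. Thus every term in the coefficient of $u^j$ on the right is $O(t^{-j/2})$.

Define
$$\mathcal G_F(\epsilon,c,v)=E\big[\exp\big(c+\eta\cdot m+\psi(-\epsilon v)/\epsilon\big)\,e^{-\epsilon D_v}F\big]-EF.$$
This is a formal series in $\epsilon$, $c$ and $\Sigma(v-\eta)$, with coefficients polynomial in $v$. By (8), its truncation at degree $n$, evaluated at $(1/t,\tilde c_t,v_t)$, is $O(t^{-n/2})$.

*Solving the equations.* If $\Sigma_{ii}=0$, then $\mathcal G_{m_i}$ is divisible by $\epsilon$, because $m_i=0$ almost surely. The quotient is $-v_i$ plus terms containing $\epsilon$, $c$ or $\Sigma(v-\eta)$. Hence all coordinates of $v_t-\eta$ are $O(t^{-1/2})$.

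Consider the $N+1$ series
$$\mathcal G_1,\qquad\mathcal G_{m_i}\ \ (\Sigma_{ii}>0),\qquad\mathcal G_{m_i}/\epsilon\ \ (\Sigma_{ii}=0).$$
They vanish at $(0,0,\eta)$. Their Jacobian in $(c,v)$ there is triangular, with diagonal entries $1$, $-\Sigma_{ii}$ and $-1$. They therefore have a unique formal solution $(c_\epsilon,v_\epsilon)$ starting at $(0,\eta)$.

Each sufficiently high truncation of the system is bi-Lipschitz in $(c,v)$ near this point, uniformly for small $\epsilon$. So $(c_\epsilon,v_\epsilon)$ is an asymptotic expansion of $(\tilde c_t,v_t)$ to all orders. It follows that $\mathcal G_F(\epsilon,c_\epsilon,v_\epsilon)=0$ for every $F$. Take $\hat h_\epsilon=\epsilon v_\epsilon$. ∎

### Differential equations for the response distribution

Identity (7) is an average over trials. We now extract from it a constraint that holds on almost every single trial. Put
$$H_{s,\epsilon}(z)=\hat h_\epsilon(s)\cdot z,\qquad y_{s,\epsilon}(z)=(\eta(s)\cdot z)\frac{H_{s,\epsilon}}{1-e^{-H_{s,\epsilon}}}-\frac{H_{s,\epsilon}}\epsilon .$$
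Both series are $O(\epsilon)$, and their coefficients are polynomials in $z$ that vanish at $0$.

Write $D=D_{\hat h_\epsilon}$ and $Y=c_\epsilon+\kappa(y_{s,\epsilon})$. Differentiation in $u$ verifies the operator identity
$$e^{u(Y-D)}=\exp\Big(\int_0^ue^{-u'D}Y\,du'\Big)e^{-uD}.$$
At $u=1$, the integral equals $c_\epsilon+\kappa\big(y(1-e^{-H})/H\big)=X$. So (7) says that $E\circ(U-1)=0$, where $U=e^{Y-D}$. The formal logarithm of $U$ has $U-1$ as a left factor, so $E\circ(Y-D)=0$. That is,
$$E\big[D_{\hat h_\epsilon(s)}F\big]=E\big[\big(c_\epsilon(s)+\kappa(y_{s,\epsilon})\big)F\big]. \tag{9}$$

Let $W$ be the span of all the $h^{(k)}(s)$. Taking coefficients in (9), we find for each $g\in W$ an element $Y_g\in\mathcal A$ with
$$E[D_gF]=E[Y_gF]\qquad\text{for all }F\in\mathcal A. \tag{10}$$
An element of $\mathcal A$ that is orthogonal to $\mathcal A$ vanishes almost surely. This has three consequences, for $g,g'\in W$.

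- $Y_g$ is almost surely unique. Hence $Y_g=g\cdot\mathbf Y$ for a random vector $\mathbf Y\in W$.
- If $F=0$ almost surely, then $D_gF=0$ almost surely. Indeed, $E(D_gF)^2=E[Y_gF\,D_gF]-E[F\,D_g^2F]=0$.
- $D_gY_{g'}=D_{g'}Y_g$ almost surely. Indeed, $E[D_gD_{g'}F]=E[(Y_gY_{g'}-D_{g'}Y_g)F]$ is symmetric in $g$ and $g'$.

From now on, restrict $z$ and $\psi$ to $W$, so that $\psi$ is the cumulant series of $\Pi r$. Let $\mathcal J$ be the polynomial ideal generated by the coefficients of
$$H_{s,\epsilon}\,y_{s',\epsilon'}-H_{s',\epsilon'}\,y_{s,\epsilon},\qquad s,s'\in\mathcal S. \tag{11}$$
The third consequence gives $\kappa(p)=0$ for each generator $p$, and the second extends this to its multiples. Since $\mathcal J$ is finitely generated, almost surely
$$p(\partial)\psi=0\qquad\text{for all }p\in\mathcal J. \tag{12}$$

These are linear differential equations with constant coefficients. Their solutions are governed by the common zeros of $\mathcal J$ in the complexification $W_{\mathbb C}$. The dot product is extended bilinearly.

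**Lemma 3.**

*(a) Each zero $z\ne0$ has a nonconstant function $\beta:\mathcal S\to\mathbb C$ such that*
$$H_{s,\epsilon}(z)=\log\frac{1+\epsilon\beta(s_0)}{1+\epsilon\beta(s)},\qquad y_{s,\epsilon}(z)=\beta(s_0)H_{s,\epsilon}(z).$$

*(b) The signed measures $\Lambda_s(z)=\delta_{\beta(s_0)}-\delta_{\beta(s)}$ extend to an injective linear map $z\mapsto(\Lambda_s(z))_s$ on the span of the zeros.*

*(c) The zeros are finite in number and generate a discrete group.*

*(d) For each zero $z\neq0$ there is $w\in W_{\mathbb C}$ such that $\mathrm{Re}(w\cdot z)>\mathrm{Re}(w\cdot z')$ for every other zero $z'$, including $0$.*

*Proof.* (a) Some coefficient of some $H_{s',\epsilon'}(z)$ is nonzero. By (11), $y_{s,\epsilon}(z)=\beta_0H_{s,\epsilon}(z)$, with one constant $\beta_0$ for all $s$. Multiplying by the invertible series $(1-e^{-H})/H$ gives
$$1-e^{-H}=\frac{\epsilon\,\eta(s)\cdot z}{1+\epsilon\beta_0}.$$
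Take $\beta(s)=\beta_0-\eta(s)\cdot z$. This is nonconstant because $z\ne0$.

(b) The $k$th moment of $\Lambda_s(z)$ is $(-1)^{k-1}k\,h^{(k)}(s)\cdot z$, which is linear in $z$. A finitely supported measure of total mass zero is determined by these moments, and the $h^{(k)}(s)$ span $W$.

(c) Choose a finite set $\mathcal S_0\ni s_0$ whose vectors $h^{(k)}(s)$ span $W$. Then $(\Lambda_s)_{s\in\mathcal S_0}$ is already injective, so each $\beta$ is nonconstant on $\mathcal S_0$. Finitely many zeros span all the others. Hence the measures $\Lambda_s(z)$, $s\in\mathcal S_0$, are supported in one finite set. Their weights lie in $\{0,\pm1\}$, which proves both claims.

(d) Let $\beta$ belong to $z$. For $s\in\mathcal S_0$, put
$$\varphi_s(x)=|\mathcal S_0|\,\mathbf 1\{\beta(s)=x\}-\#\{s'\in\mathcal S_0:\beta(s')=x\}.$$
Then $\sum_s\varphi_s=0$. Also, $\varphi_s$ is positive at $\beta(s)$ and nonpositive elsewhere. At a zero with function $\beta'$, the linear functional $-\sum_s\int\varphi_s\,d\Lambda_s$ takes the value $\sum_s\varphi_s(\beta'(s))$. Its maximum over the zeros is positive and is attained only at $z$. Extend this functional to $W_{\mathbb C}$. ∎

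### Variability within a trial

**Lemma 4.** *Almost surely,*
$$\psi(\theta)=\mu\cdot\theta+\tfrac12\theta^\top V\theta+\sum_j\lambda_j(e^{\theta\cdot z_j}-1), \tag{13}$$
*where the $z_j$ are the real nonzero zeros, $\lambda_j\ge0$, and $V$ is positive semidefinite.*

*Proof.* The zero set is finite. Hence every formal solution of (12) is a sum $\sum_zq_z(\theta)e^{\theta\cdot z}$ over the zeros, with polynomials $q_z$, and each summand solves (12).

In particular $e^\psi$ is entire. The moment series of $\Pi r$ therefore converges everywhere, and $e^\psi$ is its moment generating function. This gives the ridge inequality
$$\mathrm{Re}\,\psi(\zeta)\le\psi(\mathrm{Re}\,\zeta),\qquad\zeta\in W_{\mathbb C}. \tag{14}$$

*Nonzero exponents.* Suppose $z\ne0$ and $q_z\ne0$. Let $q$ be the top homogeneous part of $q_z$, of degree $n$. Choose $w$ as in Lemma 3(d), perturbed so that $q(w)\ne0$. Choose $w'$ with $w'\cdot z=1$, and put $\zeta=uw+i\phi w'$. As $u\to\infty$,
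$$\max_{0\le\phi\le2\pi}\mathrm{Re}\,\psi(\zeta)=\big(|q(w)|+o(1)\big)\,u^ne^{u\,\mathrm{Re}(w\cdot z)}. \tag{15}$$
In $\psi(\mathrm{Re}\,\zeta)$, the term of a zero $z'$ grows at exponential rate at most $\tfrac12\mathrm{Re}(w\cdot z'+w\cdot\bar z')$. The zero set is closed under conjugation. If $z$ is not real, all these rates are strictly below $\mathrm{Re}(w\cdot z)$, contradicting (14). So only real zeros occur in $\psi$.

For real $z$, take $w'$ real and put $g=\mathrm{Re}\,w$. Then (15) holds with $g+i\xi$ in place of $w$, for every $\xi\in W$. By (14), $|q(g+i\xi)|\le q(g)$. A bounded polynomial is constant, so $n=0$ and $q_z>0$.

*The polynomial part.* By Lemma 3(c), there is a full lattice of vectors $\xi\in W$ with $\xi\cdot z_j\in2\pi\mathbb Z$ for all $j$. For these $\xi$, (14) reads $\mathrm{Re}\,q_0(\theta+i\xi)\le q_0(\theta)$.

Let $q$ now be the top homogeneous part of $q_0$, of degree $n\geq2$. Rescaling, and approximating by lattice points, shows that $q$ satisfies the same inequality for all $\theta,\xi\in W$. Taking $\theta+i\xi=e^{i\phi}v$ with $v$ real gives
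$$q(v)\cos n\phi\le q(v)\cos^n\phi.$$
If $n\ge3$, the choices $\phi=2\pi/n$ and $\phi=\pi/n$ force $q=0$, which is impossible. If $n=2$, the inequality gives $q\ge0$. Finally, $\psi(0)=0$ fixes the constant term. ∎

Discard every $z_j$ with $\lambda_j=0$ almost surely. Let $Z$ be the span of the rest, and let $\beta_j$ be their functions from Lemma 3, which are real. For real $b$, define the nonrandom subspace
$$G_b=\Big\{w\in W:\ \hat h_\epsilon(s)\cdot w=\frac{\epsilon\,\eta(s)\cdot w}{1+b\epsilon}\ \text{ for all }s\Big\}.$$

We claim that $V=\sum_bV_b$, with each $V_b$ positive semidefinite and with range in $G_b$. The linear part of the $k$th coefficient of $y_{s,\epsilon}$ is $-h^{(k+1)}(s)\cdot z$. Applying (11) to $q_0$ therefore gives
$$h^{(k)}(s)^\top Vh^{(k'+1)}(s')=h^{(k+1)}(s)^\top Vh^{(k')}(s').$$
Hence $Vh^{(k)}(s)\mapsto-Vh^{(k+1)}(s)$ is a well-defined linear map on the range of $V$. It is symmetric for the inner product $\langle Vg,Vg'\rangle=g^\top Vg'$. An eigenvector $w$ with eigenvalue $b$ satisfies $h^{(k+1)}(s)\cdot w=-b\,h^{(k)}(s)\cdot w$, so $w\in G_b$. An orthonormal eigenbasis gives $V=\sum_iw_iw_i^\top$, which proves the claim.

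The functions
$$1,\qquad\frac1{t+x},\qquad\log(t+x),\qquad t\log(t+x)\qquad(x\in\mathbb R) \tag{16}$$
are linearly independent for large real $t$, as one sees by differentiating twice and comparing poles. With $t=1/\epsilon$, this shows that the sum of $Z$ and the $G_b$ is direct. In particular, only finitely many $G_b$ are nonzero.

By (A3), the covariance $V+\sum_j\lambda_jz_jz_j^\top$ is nonsingular on $W$. Therefore $W=\bigoplus_bG_b\oplus Z$. Moreover, almost surely, each $V_b$ has range $G_b$ and the $z_j$ with $\lambda_j>0$ span $Z$. Writing $\mu=\sum_b\mu_b+\nu$ gives (4), except that we have yet to show that $\nu$ is constant and that each $b$ is positive.

### Variability across trials

Define $\alpha=\sum_b\alpha_b+\alpha_Z$ by
$$\mathbf Y=\sum_bb\mu_b+\sum_j\beta_j(s_0)\lambda_jz_j-\alpha .$$
By (13) and Lemma 3(a),
$$\kappa(y_{s,\epsilon})=(\eta-\hat h_\epsilon/\epsilon)\cdot\mu+\tfrac12\eta^\top V\hat h_\epsilon+\sum_j\beta_j(s_0)\lambda_j\,\hat h_\epsilon\cdot z_j .$$
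Also $(\eta-\hat h_\epsilon/\epsilon)\cdot\mu_b=b\,\hat h_\epsilon\cdot\mu_b$. Comparing (9) with (10), with $t=1/\epsilon$, we find
$$-c_\epsilon(s)=\sum_b\frac{\eta(s)\cdot(\alpha_b+\frac12V_b\eta(s))}{t+b}+\eta(s)\cdot\nu+\int\log(t+x)\,\big[\Lambda_s(\alpha_Z)-t\Lambda_s(\nu)\big](dx).$$
The left side is nonrandom. By the independence of the functions (16), so are $\nu$, $\alpha_Z$ and the numbers $e_b(s)$. The vectors $\eta(s)$ separate the points of $G_b$, so $\alpha_b$ is a fixed affine function of $V_b$.

It remains to integrate (10). Let $\vartheta=(\mu,V,\lambda)$. Tilting $P$ by $g\in W$ sends $\vartheta$ to
$$\Phi_g\vartheta=\big(\mu+Vg,\ V,\ (\lambda_je^{g\cdot z_j})_j\big).$$
Put
$$\Omega_g(\vartheta)=\sum_bb\big(g\cdot\mu_b+\tfrac12g^\top V_bg\big)+\sum_j\beta_j(s_0)\lambda_j(e^{g\cdot z_j}-1)-g\cdot\alpha .$$

**Lemma 5.** *For every integer $t\ge0$, every $g\in W$ and every measurable $f\ge0$,*
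$$E\big[e^{g\cdot R_t-t\psi(g)-\Omega_g(\vartheta)}f(\Phi_g\vartheta,r^{(1)},\dots,r^{(t)})\big]=Ef(\vartheta,r^{(1)},\dots,r^{(t)}). \tag{17}$$

*Proof.* First, $\vartheta$ has an exponential moment under every $s$. For small $\theta$, (A2) and the Cauchy–Schwarz inequality show that the exponential of
$$\tfrac12\big(\psi(\theta)+\psi(-\theta)\big)=\tfrac12\theta^\top V\theta+\sum_j\lambda_j\big(\cosh(\theta\cdot z_j)-1\big)$$
is integrable. This handles $V$ and $\lambda$, and $\mu=\Pi m-\sum_j\lambda_jz_j$.

Write $\mathcal T_gf$ for the integrand on the left of (17). We have $\Omega_{g+g'}=\Omega_g+\Omega_{g'}\circ\Phi_g$, and $\psi$ obeys the same rule. Hence $\mathcal T_g\mathcal T_{g'}=\mathcal T_{g+g'}$. The generator $\mathcal L=\partial_u\mathcal T_{ug}|_{u=0}$ maps polynomials to polynomials.

By (13), $\vartheta$ is a fixed linear function of finitely many cumulants. For polynomial $f$, the variable $F=E[f\mid P]$ thus lies in $\mathcal A$. The product rule gives $E[\mathcal Lf\mid P]=D_gF-(g\cdot\mathbf Y)F$. By (10), $E\mathcal L^nf=0$ for all $n\ge1$.

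The exponential moments make $u\mapsto E\,\mathcal T_{ug}f$ analytic in a disc around $0$ that does not depend on $f$. It is therefore constant there. For small real $u$, the positive measure $f\mapsto E\,\mathcal T_{ug}f$ has the same moments as the law of $(\vartheta,r^{(1)},\dots,r^{(t)})$. That law has an exponential moment, so the two measures agree. The group property extends the identity to all $u$. ∎

*The law under $s_0$.* In the coordinates $(\mu,(\log\lambda_j)_{\lambda_j>0})$, the map $\Phi_g$ is a translation that depends linearly and injectively on $g$. Let $\omega$ be the point of the orbit of $\vartheta$ nearest the origin in these coordinates, and write $\vartheta=\Phi_g\omega$.

Lemma 5 with $t=0$ says that the law of $(\omega,g)$, multiplied by $e^{\Omega_g(\omega)}$, is invariant under translations of $g$. Given $\omega$, the vector $g$ therefore has density proportional to $e^{-\Omega_g(\omega)}$. This density factorizes over the restrictions of the functional $g$ to the summands of $W$.

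The factor for $G_b$ is integrable only if $b>0$, and it gives $\mu_b\sim\mathcal N(\alpha_b/b,V_b/b)$. The factor for $Z$ is the density in (P), with $\gamma_j=\beta_j(s_0)\lambda_j(\omega)$.

*Positivity of the $\beta_j$.* By Lemma 3(d), each $e^{\theta\cdot z_j}$ grows and dominates the others on an open cone. The form of the density then gives, for any $v\in W$ and real numbers $u_j$,
$$E\exp\Big(v\cdot\mu+\sum_ju_j\lambda_j\Big)<\infty\quad\Longrightarrow\quad u_j\le\beta_j(s_0)\ \text{ for all }j. \tag{18}$$
Now
$$\ell_\infty(s)=\eta(s)\cdot\mu+\sum_j\big(\beta_j(s_0)-\beta_j(s)\big)\lambda_j+a, \tag{19}$$
and $E_se^{\delta\sum_j\lambda_j}<\infty$ for some $\delta>0$. So (18) gives $\beta_j(s)\ge\delta$.

*The other stimuli.* Formula (5) now defines $h_t(s)\in W$ for all $t\ge0$, and these vectors span $W$. Take $g=-h_t(s)$ in Lemma 5. We have
$$(t+\beta_j(s_0))(e^{g\cdot z_j}-1)=\beta_j(s)-\beta_j(s_0),$$
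$$(t+b)\big(g\cdot\mu_b+\tfrac12g^\top V_bg\big)-g\cdot\alpha_b=-\eta(s)\cdot\mu_b+\frac{e_b(s)}{t+b}.$$
By (19), $-t\psi(g)-\Omega_g$ equals $\ell_\infty(s)$ plus a nonrandom constant. Thus (17) becomes
$$Ef(\vartheta,r^{(1)},\dots,r^{(t)})=\text{const}\cdot E_s\big[e^{-h_t(s)\cdot R_t}f(\Phi_{-h_t(s)}\vartheta,r^{(1)},\dots,r^{(t)})\big].$$

For $f$ depending only on the responses, this proves (2), and with it the sufficiency of $\Pi r$. For $t=0$, it says that the law of $\vartheta$ under $s$ is the image under $\Phi_{h_0(s)}$ of its law under $s_0$. This map fixes $\omega$, adds $V_b\eta(s)/b$ to $\mu_b$, and multiplies $\lambda_j$ by $\beta_j(s_0)/\beta_j(s)$. We obtain (G) and (P), and Theorem 1 is proved. ∎

### What the classification excludes

A sampler can in principle express posteriors of any shape. Theorem 1 shows that a linear PPC gives up this freedom along the directions that carry the stimulus. In a Gaussian block, the law of the sampling covariance cannot depend on $s$. In a Poisson channel, the sampling variance equals the mean.

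**Corollary 6.** *Assume (A1)–(A3), and suppose the code is a linear PPC in every window.*

*(a) If the responses are bounded, for example binary, the code is uninformative.*

*(b) Under Gaussian pixel noise there are no Poisson channels, so $\Pi r$ is exactly Gaussian given the image.*

*Proof.* (a) A variable of the form (4) with nonzero variance is unbounded. Hence $W=0$.

(b) By Jensen's inequality, $Ee^{p\ell_\infty(s)}<\infty$ for every real $p$. By (18) and (19), each $\beta_j$ would then be constant. ∎

### Invariance to nuisance variables

Let the input law $Q_{s,c}$ depend on a nuisance variable $c$, such as contrast. Suppose that, for each $c$, the code satisfies (A1)–(A3) and is a linear PPC in every window. It has *invariant kernels* if $h_t(s)$ does not depend on $c$. It is *invariant* if $a_t(s)$ does not depend on $c$ either, so that the posterior over $s$ can be read out without knowing $c$.

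**Corollary 7.** *Suppose such a code has invariant kernels.*

*(a) The spaces $G_b$ and $Z$, the vectors $\eta(s)$ and the channels can be chosen independently of $c$.*

*(b) The code is invariant if and only if $\nu$, $\alpha_Z$ and the $e_b(s)$ do not depend on $c$. In that case $c$ acts on $\Pi r$ only through the law of the state variables $(V_b,\gamma_j)$.*

*(c) Suppose the $z_j$ are linearly independent, as they must be if $\mathcal S$ is an interval and $h_1(s)$ is analytic. Then the channel rates are independent gamma variables, with*
$$E_{s,c}\lambda_j=\frac{\rho_j(c)}{\beta_j(s)},\qquad\frac{\mathrm{Var}_{s,c}\,\lambda_j}{(E_{s,c}\lambda_j)^2}=\frac1{\rho_j(c)}.$$
*The Fano factor of the channel's count is $1+t/\beta_j(s)$ for every $c$. If the code is invariant, the $\rho_j$ are constant.*

*Proof.* (a) The kernels determine $\hat h_\epsilon$, and with it $W$, $\eta$, the $G_b$ and $\mathcal J$. They also determine $Z$, as the set of $w\in W$ for which each $h_t(s)\cdot w$ is a combination of logarithms. Take the union of the channels over $c$, which is finite by Lemma 3. Set $\gamma_j=0$ for absent channels.

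(b) Expression (6) is analytic in $1/t$ near $0$, so its values at integer $t$ determine it. Now use the independence of the functions (16), and recall that $V_b$ and $e_b$ determine $\alpha_b$.

(c) If $h_1$ is analytic, so are the $\beta_j$, by (5). They are distinct and nonconstant. For generic $s$, the values $\beta_j(s)$ therefore differ from each other and from all $\beta_k(s_0)$. By (P), the $z_j$ satisfy no linear relation. The remaining claims follow from the moments of the gamma law and from (b). ∎

For such channels, tuning that is separable in stimulus and contrast is a consequence of invariant kernels.

Codes of this kind arise from a simple generative model. Give the latents $x_j$ independent negative binomial priors and the inputs $I_j$ gamma likelihoods, as in the joint law where $I_j$ is gamma and $x_j\mid I_j\sim\mathrm{Poisson}(I_j)$. Let the sensory input have independent gamma coordinates with shape $c$ and scale $f_j(s)>0$. Both its mean and its variance then grow linearly with contrast. Up to a term free of $s$, the log likelihood of the posterior samples is
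$$\sum_jR_{t,j}\log\frac{f_j(s)}{1+tf_j(s)}-c\sum_j\log\big(1+tf_j(s)\big).$$
The kernels are invariant.

Now take $f_j(s)=f(s-\pi j/N)$ with $f$ of period $\pi$. On the $N$ orientations $s=\pi k/N$ the second sum is constant, so the code is exactly invariant. The channels are linearly dependent in this case, and contrast acts through the state. Sensory noise that scales with contrast can therefore produce invariance, a possibility raised by Shivkumar et al. Pixel noise of fixed variance cannot.

**Proposition 8.** *Let $Q_{s,c}=\mathcal N(cT(s),\sigma_e^2\,\mathrm{Id})$ with $\sigma_e>0$, and let the sampler be arbitrary. If, for some $t$, the function $\ell_t(s)$ is the same for all $c$ in an open interval, then $\ell_t(s)=0$.*

*Proof.* Let $B$ be an event of the first $t$ responses on which $\ell_t$ is bounded. On the interval, $\mathbb P_{s,c}(B)=E_{s_0,c}[e^{\ell_t}\mathbf 1_B]$. Both sides are Gaussian averages of bounded functions of $I$, so they are entire in $c$. They therefore agree at $c=0$, where the two stimuli give the same law. Hence $e^{\ell_t}=1$ almost surely. ∎

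## 4 Sparse coding and scale mixtures are nonlinear even with infinitely many samples

One could ask for less than Theorem 1, namely that $\ell_\infty(s)$ be affine in the limiting rates $m$. This is the property asserted by Shivkumar et al. We test it for two standard models of V1, each with Gaussian pixel noise and $r=x$. Below, $n$ is independent standard Gaussian noise and $\sigma_x>0$.

- *Sparse coding* (Olshausen & Field 1996): $I=Ax+\sigma_xn$. The latents are independent, integrable, nonconstant and non-Gaussian. The columns $A_k$ are nonzero and pairwise nonparallel. Binary latents and overcomplete dictionaries are allowed.
- *Gaussian scale mixture* (as in Orbán et al. 2016): $I=\zeta Ax+\sigma_xn$. The vector $x$ is standard Gaussian. The scale $\zeta>0$ is independent of $x$, is integrable, and has at least three points in its support.

**Theorem 9.** *In both models, if $A^\top(T(s)-T(s_0))\ne0$, then $\ell_\infty(s)$ is not an affine function of $m$.*

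*Proof.* In both models, the posterior $P$ depends only on $A^\top I$ and determines it. For sparse coding, $A^\top I/\sigma_x^2$ is the natural parameter of a minimal exponential family. For the scale mixture, the log posterior density has gradient $(E\zeta)A^\top I/\sigma_x^2$ at $x=0$.

Hence $\ell_\infty(s)=u\cdot I+\text{const}$, where $u\ne0$ is the projection of $(T(s)-T(s_0))/\sigma_e^2$ onto the range of $A$. Suppose that
$$u\cdot I=\eta\cdot m(I)+a \tag{20}$$
almost everywhere. By continuity this holds for all $I$.

*Sparse coding.* Multiply (20) by $e^{i\xi\cdot I}$ and average under the brain's model. Put $v=\eta-A^\top u$, and let $\chi_k(\tau)=\langle x_ke^{i\tau x_k}\rangle/\langle e^{i\tau x_k}\rangle$, where the brackets denote prior averages. For $\xi$ near $0$, we obtain
$$\sum_kv_k\chi_k(A_k\cdot\xi)=i\sigma_x^2\,u\cdot\xi-a.$$

Suppose $v_k\ne0$. For each $k'\ne k$, take a finite difference in a direction orthogonal to $A_{k'}$ but not to $A_k$. Then take two differences along $A_k$. This removes all other terms, so all differences of $\chi_k$ of order $N+1$ vanish near $0$. The continuous function $\chi_k$ is therefore a polynomial there.

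Marcinkiewicz's theorem states that a law whose characteristic function is the exponential of a polynomial near $0$ is Gaussian or constant (Kagan et al. 1973). This contradicts our assumption on $x_k$. So $v=0$, which gives $u=0$, again a contradiction.

*Scale mixture.* Use singular coordinates of $A$, and choose $i$ with $u_i\ne0$. Its singular value $d$ is positive. Let $I_\tau$ be $\tau$ times the $i$th basis vector. The only nonzero coordinate of $m(I_\tau)$ is
$$m_i=\tau\,E_{\rm brain}[\varphi(\zeta)\mid I_\tau],\qquad\varphi(\zeta)=\frac{\zeta d}{\sigma_x^2+\zeta^2d^2}.$$
By (20), this conditional expectation is constant in $\tau$.

The posterior of $\zeta$ at $I_\tau$ is its posterior at $0$, reweighted by $\exp\big(-\tau^2/[2(\sigma_x^2+\zeta^2d^2)]\big)$. By uniqueness of Laplace transforms, $\varphi(\zeta)$ is almost surely constant. But $\varphi$ takes each value at most twice. ∎

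Theorem 9 contradicts the limit formula of Shivkumar et al., and the discrepancy comes from one step. Their derivation integrates $p_{\rm brain}(I)^{-t}$ against a Gaussian of variance $O(1/t)$, and evaluates it at the Gaussian's mean. The two factors vary on the same exponential scale, so the integral need not concentrate there.

As the proof above shows, the correct limit has the projection of $I$ onto the range of $A$ where their formula has the reconstruction $Am$. Tweedie's formula (Efron 2011) gives
$$Am=I+\sigma_x^2\nabla\log p_{\rm brain}(I).$$
Their expression is thus an approximation that neglects the shrinkage of the reconstruction by the prior.

## 5 Discussion

Shivkumar et al. were right that a population can be both a sampling code and a linear PPC. Under (A1)–(A3), Theorem 1 identifies all populations that are both in every window. The generative model must make a sufficient projection of the sampled response Gaussian–Poisson, and the sensory noise must be matched to that posterior. Outside this class, the two hypotheses predict different response distributions.

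It is classical that normal–normal and Poisson–gamma mixtures form exponential families. The new part of Theorem 1 is the converse. The closest characterizations we know begin with responses from an exponential family. Diaconis & Ylvisaker (1979) characterize conjugate priors by linear posterior means. Letac (1989) identifies the Gaussian–Poisson families by their affine variance functions. Lindsay (1986) constructs mixtures that are again exponential families, and Sokoloski (2024) characterizes conjugacy in exponential family latent variable models, including population codes. Recent rigidity theorems for exchangeable sequences instead assume Gaussian marginals (Newman 2026; Zheng & Zhou 2026). Theorem 1 assumes no parametric form for the responses or for their variation across trials. Our use of the ridge inequality follows the theory in Linnik & Ostrovskii (1977), and the differencing argument in Theorem 9 is a standard device from Kagan et al. (1973).

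With independent channels, the spiking solution is the gamma-modulated Poisson model that Goris et al. (2014) fitted to visual neurons. Here it is forced by the two coding hypotheses together. Corollary 7(c) further predicts that, with invariant kernels, normalized gain variance is inversely proportional to contrast gain. Hénaff et al. (2020) found that more uncertain stimuli give weaker responses and more variable gain. This agrees in direction, but we have not tested the proportionality.

Two limitations remain. We assumed independent samples, and a Markov chain sampler may behave differently. Our results also concern exact linearity, or errors smaller than every power of $1/t$. A code that fails these tests may still be decoded well by a linear readout, and we have not quantified that loss for fitted models of V1.

## References

- Diaconis, P. & Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics* 7, 269–281.
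- Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association* 106, 1602–1614.
- Fiser, J., Berkes, P., Orbán, G. & Lengyel, M. (2010). Statistically optimal perception and learning: from behavior to neural representations. *Trends in Cognitive Sciences* 14, 119–130.
- Goris, R. L. T., Movshon, J. A. & Simoncelli, E. P. (2014). Partitioning neuronal variability. *Nature Neuroscience* 17, 858–865.
- Haefner, R. M., Beck, J., Savin, C., Salmasi, M. & Pitkow, X. (2024). How does the brain compute with probabilities? arXiv:2409.02709.
- Hénaff, O. J., Boundy-Singer, Z. M., Meding, K., Ziemba, C. M. & Goris, R. L. T. (2020). Representation of visual uncertainty through neural gain variability. *Nature Communications* 11, 2513.
- Hoyer, P. O. & Hyvärinen, A. (2003). Interpreting neural response variability as Monte Carlo sampling of the posterior. *Advances in Neural Information Processing Systems* 15.
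- Kagan, A. M., Linnik, Yu. V. & Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- Lange, R. D., Shivkumar, S., Chattoraj, A. & Haefner, R. M. (2020). Bayesian encoding and decoding as distinct perspectives on neural coding. bioRxiv 2020.10.14.339770.
- Letac, G. (1989). Le problème de la classification des familles exponentielles naturelles de $\mathbb R^d$ ayant une fonction variance quadratique. In *Probability Measures on Groups IX*. Springer.
- Lindsay, B. G. (1986). Exponential family mixture models (with least-squares estimators). *Annals of Statistics* 14, 124–137.
- Linnik, Yu. V. & Ostrovskii, I. V. (1977). *Decomposition of Random Variables and Vectors*. American Mathematical Society.
- Lippl, S., Gerraty, R., Morrison, J. & Kriegeskorte, N. (2024). Source invariance and probabilistic transfer: a testable theory of probabilistic neural representations. arXiv:2404.08101.
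- Ma, W. J., Beck, J. M., Latham, P. E. & Pouget, A. (2006). Bayesian inference with probabilistic population codes. *Nature Neuroscience* 9, 1432–1438.
- Newman, M. (2026). Rigidity of infinite exchangeable sequences with Gaussian marginals. arXiv:2606.18654.
- Olshausen, B. A. & Field, D. J. (1996). Emergence of simple-cell receptive field properties by learning a sparse code for natural images. *Nature* 381, 607–609.
- Orbán, G., Berkes, P., Fiser, J. & Lengyel, M. (2016). Neural variability and sampling-based probabilistic representations in the visual cortex. *Neuron* 92, 530–543.
- Shivkumar, S., Lange, R. D., Chattoraj, A. & Haefner, R. M. (2018). A probabilistic population code based on neural samples. *Advances in Neural Information Processing Systems* 31. arXiv:1811.09739.
- Sokoloski, S. (2024). A unified theory of exact inference and learning in exponential family latent variable models. arXiv:2404.19501.
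- Zheng, Y. & Zhou, Q. (2026). Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976.
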